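# Limits of Best-of-Both-Worlds System Identification Across Independent and Adversarial Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Huber estimator is known to be accurate for stable, linearly parameterized systems under both independent zero-mean noise and sparse attacks, provided that the noise is symmetric or the basis functions are linear. We determine what removing this proviso costs for arbitrary estimators. First, take any linearly independent Lipschitz basis functions that vanish at the origin and outnumber the states, and any attack probability $p\in(0,0.5)$. We construct an attacked system whose trajectory law is exactly a mixture of those of a different system driven by independent, time-varying, zero-mean noise. Hence no estimator is consistent in both regimes. Second, suppose that the noise is also identically distributed. Let $r<1$ bound the contraction factor, and let $\kappa$ be the ratio of disturbance size to excitation. For fixed $p$ and $r$, in the worst case over bases of bounded dimension, the required trajectory length is $\kappa^2$ if the regime is known and $\kappa^{\max\{2,\,\log(1-p)/\log r\}}$ if it is not, up to logarithmic factors. Not knowing the regime therefore raises the exponent exactly when $r^2+p>1$.

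## I. Introduction

An engineer who fits a model to a recorded trajectory seldom knows what disturbed it. We study this difficulty for the system
$$x_{t+1}=\bar A\phi(x_t)+w_t,\qquad t=0,\dots,T-1,\tag{1}$$
with state $x_t\in\mathbb R^n$, disturbance $w_t\in\mathbb R^n$, and known basis functions $\phi:\mathbb R^n\to\mathbb R^m$. The matrix $\bar A\in\mathbb R^{n\times m}$ must be estimated from $x_0,\dots,x_T$.

Two disturbance regimes are well understood separately. Under ***independent zero-mean noise***, least-squares has error $\mathcal O(1/\sqrt T)$ [4]. Under ***sparse adversarial attacks***, the $\ell_1$-norm estimator recovers $\bar A$ exactly [1], [3]. Kim and Lavaei [1] showed that the Huber estimator with threshold $\mu$ handles both, with errors $\mathcal O(1/\sqrt T)$ and $\mathcal O(\mu)$ after polynomially many steps.

Their noise guarantee requires that *the noise be symmetric or $\phi$ be linear*. Neither regime needs this condition on its own. It enters because clipping an asymmetric residual shifts its mean, so it appears to be a side effect of the Huber loss that a better estimator would avoid.

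**Contribution.** We show that the obstacle lies in the problem itself. We keep the other assumptions of [1] and prove the following.

1. If the noise law may vary with time, no estimator is consistent in both regimes. This holds for **every** linearly independent basis with $m>n$ and every attack probability, with sub-Gaussian and excitation constants that depend on the two. It covers every SINDy-type library [5] that contains the states and at least one nonlinear term, provided the terms are Lipschitz and vanish at the origin.
2. If the noise is i.i.d., the required trajectory length can be exponential in $1/(1-r)$, already for $n=m=2$. We determine its worst-case exponent in the condition number $\kappa$ exactly. The exponent has a phase transition at $r^2+p=1$.

The closest negative result is Theorem 3 of [2], the journal version of [1]. It concerns convex losses when noise and attacks act simultaneously. Our bounds concern all estimators when only one of them acts. That particular robust estimators are biased by skewed heteroscedastic errors is classical [6], [7].

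Our first construction uses Le Cam's mixture method [8] and the rare balancing masses of Bahadur and Savage [9]. Its new ingredient is a hidden Markov chain that makes the mixture a valid attack conditionally on every history. Our second construction borrows an idea from Theorem 3.5 of Kim, Fang and Lavaei [10]: frequent attacks can hold the state in a region where two models agree. Here one of the two models must also have i.i.d. zero-mean noise, and we obtain the exact exponent.

**Outline.** Section II lists the assumptions. Section III describes an estimator used to show that the i.i.d. lower bound is sharp. Section IV states the results, and Section V evaluates one of them numerically. Sections VI–VIII contain the proofs, and Section IX concludes.

**Notation.** We write $x^{(i)}$ for the $i$th entry of $x$, and $\|\cdot\|_2$ for the Euclidean and operator norms. The rows of $\bar A$ and $\hat A$ are $\bar a_i^T$ and $\hat a_i^T$. The closed ball of radius $R$ about the origin is $B_R$, the point mass at $y$ is $\delta_y$, and $\mathbb I\{\cdot\}$ is an indicator. Inequalities between measures hold setwise. We set $\|X\|_{\rm rms}=(\mathbb E\|X\|_2^2)^{1/2}$ and $\mathcal F_t=\boldsymbol\sigma\{x_0,\dots,x_t\}$. The letter $C$ denotes a sufficiently large universal constant.

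## II. Problem Formulation and Core Assumptions

We use the setting of [1].

*Assumption 1 (Stability):* The map $\phi$ is $L$-Lipschitz, $\phi(0)=0$, and $L\|\bar A\|_2<1$.

We call a matrix $A$ *stable* if $L\|A\|_2<1$, and *$r$-stable* if $L\|A\|_2\le r$, where $r\in(0,1)$.

*Assumption 2 (Sub-Gaussian Disturbance):* For all $t$ and $i$, we have $\mathbb E\exp((x_0^{(i)}/\sigma)^2)\le e$ and $\mathbb E[\exp((w_t^{(i)}/\sigma)^2)\mid\mathcal F_t]\le e$.

Variables bounded by $\sigma$ in absolute value satisfy this assumption.

***Scenario 1 (Independent Noise):*** The vectors $x_0,w_0,w_1,\dots$ are independent and have zero mean.

***Scenario 1′ (I.i.d. Noise):*** Scenario 1 holds and all $w_t$ have the same law.

***Scenario 2 (Sparse Attack):*** There are independent $\mathrm{Bernoulli}(p)$ variables $\xi_t$, with $0<p<0.5$ and $\xi_t$ independent of $\mathcal F_t$. If $\xi_t=0$, then $w_t=0$. Otherwise, an adversary draws $w_t$ from a law that may depend on $\mathcal F_t$.

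*Assumption 3 (Excitation):* For all $t\ge0$,

- in Scenario 1, $\mathbb E[\phi(x_{t+1})\phi(x_{t+1})^T\mid\mathcal F_t]\succeq\lambda^2I$;
- in Scenario 2, $\mathbb E[\phi(x_{t+1})\phi(x_{t+1})^T\mid\xi_t=1,\mathcal F_t]\succeq\lambda^2I$.

Here $\lambda>0$, so the components of $\phi$ must be linearly independent.

*Assumption 4 (Noise Mass near Zero):* For all $t$ and $i$, we have $\mathbb P(|w_t^{(i)}|\le\mu/2)\ge q$.

An *instance* consists of $\bar A$ and the law of $(x_0,w_0,w_1,\dots)$. It is *admissible* if Assumptions 1–3 hold. The noise in Theorems 1 and 2 also satisfies Assumption 4, while our upper bound does not use it. Estimators may be randomized and may know $\phi$ and all constants. Define
$$\kappa=\frac{\sqrt nL\sigma}{\lambda},\qquad\gamma=\frac{\log(1-p)}{\log r}.$$
We call $\kappa$ the *condition number*. By decreasing $\lambda$ if necessary, we take $\kappa\ge1$.

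## III. Test-based System Identification

Under attack, $\bar A$ fits most transitions exactly. A wrong matrix can do the same under i.i.d. noise, if the noise has a heavy atom. This, however, requires $\phi(x_t)$ to lie in a particular affine subspace. We therefore count exact fits outside each affine subspace.

Given $\delta\in(0,1)$, set
$$\Lambda=\frac{8\kappa}{\sqrt p},\quad K=\Big\lfloor\frac{\log\Lambda}{\log(1/r)}\Big\rfloor+2,\quad\varepsilon=\frac{1-2p}{8K},\quad\ell=m\log\frac{n\Lambda T}{(1-r)\delta}.$$
For a set of times $\mathcal T$, a matrix $A$, and a possibly empty affine subspace $V\subseteq\mathbb R^m$, let
$$\Psi_{\mathcal T}(A,V)=\sum_{t\in\mathcal T}\mathbb I\{\phi(x_t)\notin V\}\Big(\mathbb I\{x_{t+1}=A\phi(x_t)\}-(1-p-\varepsilon)\Big).$$
We say that $A$ *passes on* $\mathcal T$ if it is $r$-stable and $\Psi_{\mathcal T}(A,V)\ge-\ell/\varepsilon$ for every $V$.

Let $N=\lfloor T/2\rfloor$, $\mathcal T_1=\{0,\dots,N-1\}$, and $\mathcal T_2=\{N,\dots,T-1\}$. The ***test-based estimator*** has two steps.

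1. Using only $x_0,\dots,x_N$, measurably select a matrix $\tilde A$ that passes on $\mathcal T_1$, if there is one.
2. Return $\tilde A$ if it exists and also passes on $\mathcal T_2$. Otherwise, return the least-squares estimate.

*Remark 1:* We make no claim of computational efficiency. The purpose of this estimator is to show that the exponent in Theorem 2 cannot be increased.

## IV. Main Results: The Price of Both Worlds

The first theorem shows that an attack can imitate independent noise perfectly and forever.

**Theorem 1.** *Let $\phi$ be $L$-Lipschitz with $\phi(0)=0$ and linearly independent components, and let $p\in(0,0.5)$. Suppose that $m>n$, or that $\phi$ is periodic in each coordinate. Then there exist constants $\sigma,\lambda>0$ depending only on $(\phi,p)$, a set $\mathcal A$ of stable matrices, and a family $\mathcal N$ of admissible instances of Scenario 1 with the following properties.*

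- *Every instance in $\mathcal N$ has $\bar A=0$ and bounded noise, and satisfies Assumption 4 with $q=p^2/40$ for every $\mu>0$.*
- *For every $A\in\mathcal A$, there is an admissible instance of Scenario 2 with $\bar A=A$ whose law $\mathbb P_A$ of $(x_t)_{t\ge0}$ is a mixture of the trajectory laws in $\mathcal N$.*

*The set $\mathcal A$ can be chosen to contain:*

*(a) if $m\ge n+2$, every stable matrix whose rows lie in a certain subspace of dimension at least $m-n-1$;*

*(b) if $m=n+1$, a matrix of norm $p^2/(30L)$;*

*(c) if $\phi$ is periodic in each coordinate, every stable matrix.*

*Consequently, for every $T$, estimator $\hat A$, $A\in\mathcal A$, and $s\ge0$,*
$$\mathbb P_A\big(\|\hat A-A\|_2\ge\|A\|_2-s\big)\ \ge\ \inf_{\mathbb P\in\mathcal N}\mathbb P\big(\|\hat A\|_2\le s\big).\tag{2}$$
*Moreover, an estimator that is consistent on each instance in $\mathcal N$ converges in probability to $0$ under $\mathbb P_A$.*

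*Remark 2:* In cases (a) and (c), $L\|A\|_2$ can be arbitrarily close to one, however small $p$ is. Under attack, an estimator that is consistent under noise then does asymptotically no better than returning zero without looking at the data. Case (c) includes the scalar system $x_{t+1}=\bar a\sin x_t+w_t$.

The condition $m>n$ cannot be weakened to $m\ge n$. Take $\phi(x)=x$ and noise that satisfies Assumption 4 with a fixed $q$ for every $\mu$. Theorems 1 and 2 of [1] then make both errors arbitrarily small for small $\mu$ and large $T$.

*Remark 3:* The noise laws in $\mathcal N$ vary with time, which is necessary by Theorem 3 below. They also have atoms, which any exact imitation of Scenario 2 requires. Atoms are not needed against an estimator that is continuous in the data. Indeed, fix $T$ and $\mu$, and add a small independent Gaussian term to each $w_t$. The assumptions then hold with constants $(2\sigma,\lambda/2,q/2)$. Since the event $\{\|\hat A\|_2\le s\}$ is closed, a uniform guarantee for these smooth laws passes to their weak limits in $\mathcal N$, and (2) applies.

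The second theorem shows that with i.i.d. noise the imitation can still last exponentially long.

**Theorem 2.** *Let $p\in(0,0.5)$, $r\in(0,1)$, and $\kappa\ge20p^{-3/2}$. There exist a piecewise-linear $\phi:\mathbb R^2\to\mathbb R^2$ with $L=1$, constants $\sigma,\lambda$ with condition number $\kappa$, and two admissible instances:*

- *one of Scenario 1′ with $\bar A=\operatorname{diag}(r,-r)$, which satisfies Assumption 4 with $q=p/2$ for every $\mu>0$;*
- *one of Scenario 2 with $\bar A=\operatorname{diag}(r,r)$, whose attacks are i.i.d.*

*The total variation distance between their laws of $(x_0,\dots,x_T)$ is at most*
$$T\big(\sqrt p\,\kappa/40\big)^{-\gamma}.$$
*Hence, if $T\le\frac12(\sqrt p\,\kappa/40)^\gamma$, every estimator has $\|\hat A-\bar A\|_2\ge r$ with probability at least $1/4$ on one of the two instances.*

*Remark 4:* As $r\to1$, we have $\gamma\sim\log\frac1{1-p}/(1-r)$. In contrast, the time bounds of [1] are polynomial in $\kappa$ and $1/(1-r)$, and their leading power of $\kappa$ is $10$ for every $r$.

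The third theorem gives the matching upper bound.

**Theorem 3.** *Consider an admissible instance with $r$-stable $\bar A$. Given $\delta\in(0,1)$, suppose that*
$$T\ge\frac{CK^3\ell}{(1-2p)^2}\max\{\Lambda^\gamma,\ \Lambda^2\log\Lambda\}.\tag{3}$$
*Then, with probability at least $1-\delta$, the test-based estimator satisfies $\hat A=\bar A$ in Scenario 2, and in Scenario 1′ it satisfies*
$$\max_i\|\hat a_i-\bar a_i\|_2\le C\frac\sigma\lambda\sqrt{\frac\ell T}.\tag{4}$$
*If the scenario is known, the same guarantees are attainable with $\Lambda^\gamma$ deleted from (3).*

To compare the bounds, fix $p$, $r$, and a dimension bound $n_0\ge2$. Let $T^*(\kappa)$ be the least $T$ with the following property. For all $n,m\le n_0$ and all $(\phi,L,\sigma,\lambda)$ with condition number $\kappa$, some estimator achieves $\|\hat A-\bar A\|_2\le r/(2L)$ with probability at least $3/4$ on every admissible $r$-stable instance of Scenarios 1′ and 2. Define $T^\circ(\kappa)$ in the same way for estimators that are told the scenario.

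**Corollary 1.** *As $\kappa\to\infty$, up to powers of $\log\kappa$ and constants depending on $(p,r,n_0)$,*
$$T^\circ(\kappa)\asymp\kappa^2,\qquad T^*(\kappa)\asymp\kappa^{\max\{2,\gamma\}}.$$
*The two exponents agree if and only if $r^2+p\le1$.*

## V. Numerical Illustration

We evaluate Theorem 2 for $p=0.4$ and $\kappa=400/\sqrt p\approx632$. No simulation is involved. The disturbance coordinates are bounded by $80$, and $\lambda\approx0.18$. The phase transition occurs at $r=\sqrt{0.6}\approx0.775$.

| $r$ | $\gamma$ | Length up to which Theorem 2 applies |
|---|---|---|
| 0.90 | 4.85 | $3.5\times10^{4}$ |
| 0.95 | 9.96 | $4.5\times10^{9}$ |
| 0.99 | 50.83 | $3.3\times10^{50}$ |

## VI. Proof of Theorem 1

We draw a hidden script $(y_t)$ that usually follows $y_{t+1}=A\phi(y_t)$. Given the script, the states are independent, and $x_t$ usually equals $y_t$. To have zero mean, $x_t$ must occasionally stray from the script. A recognizable stray would expose the construction, because the next state would ignore it. We therefore add scripted jumps that look like strays and are much more frequent.

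**Step 1: The noise laws.** The subspaces $\{u:u^T\phi=0\text{ on }B_R\}$ decrease with $R$ and have trivial intersection. We can thus fix $R>0$ for which this subspace is trivial. Let $U$ be the uniform law on $B_R$. By continuity, $\Sigma=\int\phi\phi^T\,dU\succ0$. Set
$$\eta=\frac{p^2}{20},\qquad\nu=\frac{U+\delta_0}2,\qquad\lambda^2=\frac\eta2\lambda_{\min}(\Sigma).$$

Let $S\supseteq B_{R/\eta}$ be a simplex with vertex set $Z=\{z_0,\dots,z_n\}$, to be specified in Step 4. Put
$$\mathcal Y=\eta\,(S\cap-S)\supseteq B_R,\qquad\sigma=2\max_i\|z_i\|_2.$$
For $a\in S$, let $\zeta_a$ be the unique law on $Z$ with mean $a$. Its weights are the barycentric coordinates of $a$, which are affine in $a$. For $a\in S\cap-S$, we therefore have $\zeta_a+\zeta_{-a}=2\zeta_0$, so that $\zeta_a\le2\zeta_0$.

For $y\in\mathcal Y$ and an extra symbol $*$, define
$$G_y=\delta_y,\quad H_y=\tfrac12\big(\nu+\zeta_{-(1-2\eta)y/\eta}\big),\qquad G_*=\zeta_0,\quad H_*=\tfrac12(\nu+\zeta_0).$$
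For $y\in\mathcal Y\cup\{*\}$, let $Q_y=(1-2\eta)G_y+2\eta H_y$. Each $Q_y$ is supported on $S$ and has zero mean. Furthermore,
$$Q_y\ge\eta\nu,\qquad H_y\le2H_*.\tag{5}$$

The family $\mathcal N$ is indexed by deterministic sequences $(y_t)$ in $\mathcal Y\cup\{*\}$. The corresponding instance has $\bar A=0$ and independent $x_0\sim Q_{y_0}$ and $w_t=x_{t+1}\sim Q_{y_{t+1}}$. Boundedness gives Assumption 2. The bounds $Q_y\ge\frac\eta2U$ and $Q_y\ge\frac\eta2\delta_0$ give Assumptions 3 and 4.

**Step 2: The mixture.** For a stable $A$, write $f=A\phi$. Let $\mathcal A$ consist of the stable matrices for which there is a compact set $\mathcal C$ such that
$$B_R\subseteq\mathcal C\subseteq\mathcal Y,\qquad f(\mathcal C)\subseteq\mathcal C,\qquad f(z_0)=\dots=f(z_n)\in\mathcal C.\tag{6}$$
Fix $A\in\mathcal A$ and set $f(*)=f(z_0)$.

Take independent coins $\chi_t\sim\mathrm{Bernoulli}(p/2)$ and $\omega_t\sim\mathrm{Bernoulli}(2\eta)$, except that $\chi_0=1$. Using fresh randomness at each step, generate the script and the states as follows.

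- If $\chi_t=1$, draw $y_t$ from $\frac12(\nu+\delta_*)$. Otherwise, set $y_t=f(y_{t-1})$.
- If $\omega_t=0$, draw $x_t$ from $G_{y_t}$. Otherwise, draw $x_t$ from $H_{y_t}$.

By (6), the script stays in $\mathcal C\cup\{*\}$. Given the whole script, the states are independent with laws $Q_{y_t}$. The law $\mathbb P_A$ of $(x_t)$ is therefore a mixture of the laws in $\mathcal N$. Note that $\mathcal F_t$ records the states only.

**Lemma 1.** *For every $t\ge0$, we have $\mathbb P(x_{t+1}\ne f(x_t)\mid\mathcal F_t)\le p$ almost surely.*

*Proof:* Let $\mathcal F_{-1}$ be trivial, and let $E\subseteq\mathbb R^n$ be Borel. By (5),
$$\mathbb P(\omega_t=1,\ x_t\in E\mid\mathcal F_{t-1})\le4\eta H_*(E).$$
Given $\chi_t=1$ and $\omega_t=0$, the state $x_t$ is independent of the past and has law $\frac12(\nu+\zeta_0)=H_*$. Thus,
$$\mathbb P(x_t\in E\mid\mathcal F_{t-1})\ge\frac p2(1-2\eta)H_*(E).$$
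Since both inequalities hold for every $E$, they imply
$$\mathbb P(\omega_t=1\mid\mathcal F_t)\le\frac{8\eta}{p(1-2\eta)}\le0.42p.$$

If $\omega_t=0$, then $f(x_t)=f(y_t)$. This includes the case $y_t=*$, because $f$ is constant on $Z$. If also $\chi_{t+1}=\omega_{t+1}=0$, then
$$x_{t+1}=y_{t+1}=f(y_t)=f(x_t).$$
The probability in the lemma is therefore at most $0.42p+p/2+2\eta\le0.97p$. ∎

**Step 3: The adversary.** Let $P_t$ be the conditional law of $x_{t+1}$ given $\mathcal F_t$. By Lemma 1,
$$M_t=\frac{P_t-(1-p)\delta_{f(x_t)}}p$$
is a probability measure almost surely. On the exceptional null set of histories, set $M_t=U$. The law $P_t$ is a mixture of the $Q_y$, so it is supported on $S$ and dominates $\frac\eta2U$. Since $U$ has no atoms, $M_t$ has the same two properties.

Now run Scenario 2 with $\bar A=A$ and the same law of $x_0$. When $\xi_t=1$, the adversary draws $x'\sim M_t$ and injects $w_t=x'-f(x_t)$. The conditional law of $x_{t+1}$ is then $P_t$, so the trajectory has law $\mathbb P_A$. Assumption 2 holds because $\|w_t\|_2\le\sigma$. Assumption 3 holds because $M_t\ge\frac\eta2U$.

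**Step 4: The simplex.** It remains to verify (6) in each case.

*Case (a).* Take any simplex $S\supseteq B_{R/\eta}$. The orthogonal complement of $\phi(z_0),\dots,\phi(z_n)$ has dimension at least $m-n-1$. If a stable $A$ has its rows in this complement, then $f=0$ on $Z$ and $f(B_R)\subseteq B_R$. Hence (6) holds with $\mathcal C=B_R$.

*Case (b).* Let $v_1,\dots,v_n\in e_1^\perp$ be affinely independent vectors with sum zero and norms at most one. For $n=1$, this means $v_1=0$. Set
$$S=M\operatorname{conv}\{-e_1,\ e_1+v_1,\dots,\ e_1+v_n\}.$$
The origin is an interior point, so $S\supseteq B_{R/\eta}$ for large $M$. Also, $\pm Me_1\in S\subseteq B_{\sqrt2M}$.

Since $m>n$, some unit vector $u$ is orthogonal to the $n$ vectors $\phi(z_i)-\phi(z_0)$. Let $A=\frac{p^2}{30L}e_1u^T$. Then $f$ is constant on $Z$. It maps $S$ to multiples of $e_1$ of length at most $\sqrt2Mp^2/30\le\eta M$, so $f(S)\subseteq\mathcal Y\subseteq S$. Hence (6) holds with $\mathcal C=\mathcal Y$.

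*Case (c).* Let $\tau_i>0$ be a period of $\phi$ in coordinate $i$. Take the vertices $M\tau_ie_i$ and $-M\sum_i\tau_ie_i$ for a large integer $M$. Then $\phi=0$ on $Z$, and every stable matrix satisfies (6) with $\mathcal C=B_R$.

Finally, $\|\hat A\|_2\le s$ implies $\|\hat A-A\|_2\ge\|A\|_2-s$. Averaging over the script gives (2), and dominated convergence gives the last assertion. ∎

## VII. Proof of Theorem 2

We design a basis function that equals one until a long attack-free run brings the state near the origin. Until then, it absorbs the mean of the attack.

Set $b=\sqrt p\,\kappa/20$, so that $b\ge1/p>2$. Take $\sigma=4b$ and $\lambda=\sqrt{2p}/5$, which gives $\sqrt2\sigma/\lambda=\kappa$. Define
$$g(a)=\begin{cases}\min\{a,b\},&a\ge0,\\ \min\{-a,2b\},&a<0,\end{cases}\qquad\mathcal P=\{(s,y):0\le y\le\min\{s,1\},\ s\le2b\}.$$
With $h=1-r$ and $\Pi$ denoting Euclidean projection onto the convex polygon $\mathcal P$, let
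$$\phi(x)=\Pi\big(g(x^{(1)})-h,\ |x^{(2)}|+h\big).$$
This map is piecewise linear and $1$-Lipschitz. Since $(-h,h)$ has a nonpositive inner product with every point of $\mathcal P$, we have $\phi(0)=0$. Moreover,
$$g(x^{(1)})-h\ge1\ \Longrightarrow\ \phi(x)=\big(g(x^{(1)})-h,\ \min\{1,|x^{(2)}|+h\}\big).\tag{7}$$
Indeed, the right-hand side is the projection onto the half-plane $\{y\le1\}\supseteq\mathcal P$, and it lies in $\mathcal P$.

Let $x_0=\pm(4b,1)$ with equal probabilities. Independently, let $v_t$ be i.i.d. with values
$$v^0=(0,2r),\qquad v^1=(-4b,0),\qquad v^2=\Big(4b,\ -\frac{4r(1-p)}p\Big)$$
and respective probabilities $1-p$, $p/2$, and $p/2$. Then $\mathbb Ev_t=0$, and each coordinate vanishes with probability at least $p/2$. The two instances are
$$\begin{aligned}\text{noise:}&\quad\bar A=\operatorname{diag}(r,-r),&&w_t=v_t,\\ \text{attack:}&\quad\bar A=\operatorname{diag}(r,r),&&w_t=v_t-v^0,\quad\xi_t=\mathbb I\{v_t\ne v^0\}.\end{aligned}$$

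**Lemma 2.** *Both instances are admissible.*

*Proof:* Assumption 1 is immediate. All disturbance coordinates are bounded by $\max\{4b,4/p\}=\sigma$, which gives Assumption 2.

For Assumption 3, start from any state in either instance, and recall that $\phi$ takes values in $[0,2b]\times[0,1]$.

- If $v_t=v^1$, then $x_{t+1}^{(1)}\le-2b$. By (7), $\phi(x_{t+1})=(2b-h,y)$ for some $y\in[0,1]$.
- If $v_t=v^2$, then $x_{t+1}^{(1)}\ge4b$ and $x_{t+1}^{(2)}\le-r$. By (7), $\phi(x_{t+1})=(b-h,1)$.

The average of the two outer products has determinant
$$\tfrac14\big((2b-h)-(b-h)y\big)^2\ge b^2/4$$
and trace at most $\frac52b^2+1\le3b^2$. Its smallest eigenvalue is thus at least $1/12$. These two outcomes have total probability $p$, and $\lambda^2\le p/12$. Both versions of Assumption 3 follow. ∎

***Proof of Theorem 2:*** Couple the instances by using the same $x_0$ and $(v_t)$. From a common state $x$, their next states differ by $(0,2r(\phi^{(2)}(x)-1))$. The trajectories therefore agree as long as $\phi^{(2)}(x_t)=1$.

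Along the noise trajectory, put $D_t=g(x_t^{(1)})+r$. Call $x_t$ *flat* if $D_t\ge2$ and $|x_t^{(2)}|\ge r$. By (7), a flat state has $\phi(x_t)=(D_t-1,1)$. The state $x_0$ is flat, with $D_0\ge b$.

If $x_t$ is flat, then $|x_{t+1}^{(2)}|=|-r+v_t^{(2)}|\ge r$, and
$$D_{t+1}=\min\{rD_t,\ b+r\}\ \text{ if }v_t=v^0,\qquad D_{t+1}\ge b\ \text{ otherwise}.$$
Let $k$ be the least integer with $br^k<2$. By induction, all states up to time $T$ are flat unless $v_0,\dots,v_{T-1}$ contain $k$ consecutive copies of $v^0$. This event has probability at most
$$T(1-p)^k=T(r^k)^\gamma\le T(2/b)^\gamma=T(\sqrt p\,\kappa/40)^{-\gamma},$$
which bounds the total variation distance.

The two matrices are at distance $2r$, so no estimate is at distance less than $r$ from both. The two failure probabilities thus sum to at least one minus the total variation distance. ∎

## VIII. Proofs of Theorem 3 and Corollary 1

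Throughout, let $\beta=1/(4\Lambda^2\log\Lambda)$. Since $\Lambda\ge8$, we have
$$\beta\le\beta\log(e/\beta)\le\Lambda^{-2},\qquad e^{-\ell}\le\delta/8.$$
We begin with two standard concentration bounds.

**Lemma 3.** *Let $Y_1,\dots,Y_W\in[0,1]$ be adapted to a filtration, and let $\bar Y_j$ be the conditional mean of $Y_j$ given the past.*

1. *If $a_j\in\{0,1\}$ is predictable and $\bar Y_j\le\theta$ whenever $a_j=1$, then $\mathbb P\big(\sum_ja_j(Y_j-\theta-h)\ge s\big)\le e^{-8hs}$ for all $h,s>0$.*
2. *If $\bar Y_j\ge\pi$ for all $j$, then $\mathbb P\big(\sum_jY_j\le\pi W/4\big)\le e^{-\pi W/4}$.*

*Proof:* By Hoeffding's lemma, $\exp(8h\,a_j(Y_j-\theta-h))$ has conditional mean at most one. Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $e^{-Y_j}$ in part 2 has conditional mean at most $e^{-\pi/2}$. In each case, multiply over $j$ and apply Markov's inequality. ∎

Next, condition on $\mathcal F_t$ and let $X=\|w_t\|_2^2/(n\sigma^2)$. Assumption 2 and convexity give $\mathbb Ee^X\le e$. For any event $E$, Jensen's inequality conditional on $E$ yields $\mathbb E[X\mathbb I_E]\le\mathbb P(E)\log(e/\mathbb P(E))$. Consequently,
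$$L\|w_t\|_{\rm rms}\le\kappa\lambda,\qquad L\|w_t\mathbb I_E\|_{\rm rms}\le\kappa\lambda/\Lambda\quad\text{if }\mathbb P(E)\le\beta.\tag{8}$$

The following lemma is the source of the sharp exponent. If the features nearly lie in an affine subspace, then their size at the dominant atom is at most $\Lambda$ times the distance of that subspace from the origin.

**Lemma 4.** *Consider an admissible instance of either scenario, and condition on $\mathcal F_t$. Suppose that $\mathbb P(w_t=c)\ge1/2$. Put $Y=\phi(x_{t+1})$ and $\bar y=\phi(\bar A\phi(x_t)+c)$. If an affine subspace $V\ne\mathbb R^m$ satisfies $\mathbb P(Y\notin V)\le\beta$, then*
$$d:=\operatorname{dist}(0,V)>0\qquad\text{and}\qquad\|\bar y\|_2\le\Lambda d.$$

*Proof:* In both scenarios, $\mathbb EYY^T\succeq p\lambda^2I$. Since $\beta<1/2$, we have $\bar y\in V$. By (8), $L\|c\|_2\le\sqrt2\kappa\lambda$. Combining (8) with $\|Y-\bar y\|_2\le L\|w_t\|_2+L\|c\|_2$ gives
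$$\|Y-\bar y\|_{\rm rms}\le3\kappa\lambda,\qquad\|(Y-\bar y)\mathbb I\{Y\notin V\}\|_{\rm rms}\le\frac{3\kappa\lambda}\Lambda\le\frac{\sqrt p\,\lambda}2.$$

Choose a unit vector $u$ with $u^Tz=d$ for all $z\in V$. The variable $u^TY-d=u^T(Y-\bar y)$ vanishes when $Y\in V$, so its rms norm is at most $\sqrt p\,\lambda/2$. Since $\|u^TY\|_{\rm rms}\ge\sqrt p\,\lambda$, it follows that $d>0$.

Set $\tau=d/\|\bar y\|_2$ and $u'=u-\tau\bar y/\|\bar y\|_2$. Then $u'^T\bar y=0$ and $\|u'\|_2\ge1-\tau$. Therefore,
$$(1-\tau)\sqrt p\,\lambda\le\|u'^TY\|_{\rm rms}=\|u'^T(Y-\bar y)\|_{\rm rms}\le\frac{\sqrt p\,\lambda}2+3\tau\kappa\lambda.$$
Rearranging gives $1/\tau\le2+6\kappa/\sqrt p\le\Lambda$. ∎

We now treat the attack regime. The encoding of subspaces by sets of times follows the expert construction of [11].

**Lemma 5.** *Consider Scenario 2 under the hypotheses of Theorem 3, with $\Lambda^\gamma$ deleted from (3). With probability at least $1-\delta$, the matrix $\bar A$ passes on both halves and is the only matrix that passes on $\mathcal T_1$.*

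*Proof:* Fix a half $\mathcal T$. For a deterministic $\mathcal I\subseteq\mathcal T$ with $|\mathcal I|\le m+1$, let $V_t^{\mathcal I}$ be the affine hull of $\{\phi(x_s):s\in\mathcal I,\ s\le t\}$. There are at most $(T+1)^{m+1}\le e^{4\ell}$ such sets $\mathcal I$.

Given the trajectory and a subspace $V$, scan the features in $\mathcal T$ that lie in $V$, and record the times at which their affine hull grows. The resulting set $\mathcal I$ has at most $m+1$ elements and satisfies
$$\phi(x_t)\in V\iff\phi(x_t)\in V_t^{\mathcal I},\qquad t\in\mathcal T.$$
For each fixed $\mathcal I$, apply Lemma 3(1) with $a_t=\mathbb I\{\phi(x_t)\notin V_t^{\mathcal I}\}$, $Y_t=\mathbb I\{w_t\ne0\}$, $\theta=p$, $h=\varepsilon$, and $s=\ell/\varepsilon$. A union bound shows that $\bar A$ passes on both halves, except with probability $2e^{-4\ell}$.

For uniqueness, encode each proper *linear* subspace on $\mathcal T_1$ in the same way, using linear spans and $|\mathcal I|\le m-1$. For $t\in\mathcal T_1\setminus(\mathcal I\cup\{0\})$, the span $V_t^{\mathcal I}$ is proper, contains the origin, and is $\mathcal F_{t-1}$-measurable. Lemma 4 with $c=0$ gives
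$$\mathbb P(\phi(x_t)\notin V_t^{\mathcal I}\mid\mathcal F_{t-1})>\beta.$$
There are at least $N-m\ge T/4$ such times. By Lemma 3(2), except with probability $e^{4\ell-\beta T/16}\le e^{-4\ell}$, every proper linear subspace $V$ satisfies
$$J(V):=|\{t\in\mathcal T_1:\phi(x_t)\notin V\}|\ge\beta T/16>2\ell/\varepsilon^2.$$

Now let $A\ne\bar A$ and $V=\ker(A-\bar A)$. When $\phi(x_t)\notin V$, at most one of the two matrices fits the transition. Hence,
$$\Psi_{\mathcal T_1}(A,V)+\Psi_{\mathcal T_1}(\bar A,V)\le-(1-2p-2\varepsilon)J(V)\le-\varepsilon J(V)<-2\ell/\varepsilon.$$
Since $\bar A$ passes, $A$ does not. The total failure probability is at most $3e^{-4\ell}\le\delta$. ∎

The next lemma is the only place where identical distribution and the term $\Lambda^\gamma$ are needed.

**Lemma 6.** *Consider Scenario 1′ under the hypotheses of Theorem 3, and condition on $\mathcal F_N$. Any fixed $r$-stable $A\ne\bar A$ passes on $\mathcal T_2$ with probability at most $2e^{-4\ell}$.*

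*Proof:* Let $\theta=1-p-2\varepsilon>1/2$ and
$$Y_t=\mathbb I\{x_{t+1}=A\phi(x_t)\}=\mathbb I\{w_t=(A-\bar A)\phi(x_t)\}.$$
We will find a fixed affine subspace $V$ with two properties:

(i) $\mathbb E[Y_t\mid\mathcal F_t]\le\theta$ whenever $\phi(x_t)\notin V$;

(ii) $J:=|\{t\in\mathcal T_2:\phi(x_t)\notin V\}|\ge4\ell/\varepsilon^2$, except with probability $e^{-4\ell}$.

These properties suffice. Except with a further probability $e^{-4\ell}$, Lemma 3(1) with $h=\varepsilon/2$ and $s=\ell/\varepsilon$ gives
$$\Psi_{\mathcal T_2}(A,V)<\ell/\varepsilon-\varepsilon J/2\le-\ell/\varepsilon.$$

**Case 1:** The noise has no atom of mass greater than $\theta$. Then $V=\emptyset$ satisfies (i) and (ii).

**Case 2:** The noise has an atom $c$ of mass $\alpha>\theta$. Take $V=\{z:(A-\bar A)z=c\}\ne\mathbb R^m$. Outside $V$, an exact fit requires $w_t\ne c$, which proves (i).

For (ii), we claim that, given $\mathcal F_t$, one of $\phi(x_{t+1}),\dots,\phi(x_{t+K})$ lies outside $V$ with probability at least
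$$\pi=\min\{\beta,\ \Lambda^{-\gamma}/8\}.$$
This is immediate if $\mathbb P(\phi(x_{t+1})\notin V\mid\mathcal F_t)>\beta$. Otherwise, Lemma 4 applies. Consider the event $w_t=\dots=w_{t+K-1}=c$, and suppose that all $K$ features lie in $V$. Then, for $j=1,\dots,K-1$,
$$x_{t+j+1}=\bar A\phi(x_{t+j})+c=A\phi(x_{t+j}).$$
Since $A$ is $r$-stable,
$$\|\phi(x_{t+K})\|_2\le r^{K-1}\|\bar y\|_2\le r^{K-1}\Lambda d<d.$$
This contradicts $\phi(x_{t+K})\in V$, so the event forces an exit from $V$. Its probability is
$$\alpha^K\ge(1-p)^K(1-4\varepsilon)^K\ge\tfrac12(1-p)^K\ge\tfrac18\Lambda^{-\gamma},$$
which proves the claim.

The set $\mathcal T_2\setminus\{N\}$ contains at least $T/(4K)$ disjoint windows of length $K$. By Lemma 3(2) and (3), we have $J\ge\pi T/(16K)\ge4\ell/\varepsilon^2$, except with probability $e^{-\pi T/(16K)}\le e^{-4\ell}$. ∎

It remains to check that least-squares needs only about $\kappa^2$ steps. The argument follows the small-ball approach of [4].

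**Lemma 7.** *Consider an admissible $r$-stable instance of Scenario 1. If $\beta T\ge C\ell$, least-squares satisfies (4) with probability at least $1-\delta/2$.*

*Proof:* Fix a unit vector $u$, condition on $\mathcal F_t$, and let $X=u^T\phi(x_{t+1})$. We first show that
$$\mathbb E\min\{X^2,\lambda^2/\beta\}\ge\lambda^2/4.\tag{9}$$
Suppose not. Then $E=\{X^2>\lambda^2/\beta\}$ has probability less than $\beta$, and $\mathbb P(|X|>\lambda)<1/4$. With $a=u^T\phi(\bar A\phi(x_t))$, we have $|X-a|\le L\|w_t\|_2$. By (8), the latter exceeds $2\kappa\lambda$ with probability at most $1/4$. Hence $|a|\le3\kappa\lambda$, and (8) gives $\|X\mathbb I_E\|_{\rm rms}\le4\kappa\lambda/\Lambda\le\lambda/2$. Thus $\mathbb EX^2<\lambda^2/2$, contradicting Assumption 3.

Let $G=\sum_{t<T}\phi(x_t)\phi(x_t)^T$. By (9) and Lemma 3(2), we have $u^TGu\ge\lambda^2T/32$, except with probability $e^{-\beta T/32}$.

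The recursion $\|x_{t+1}\|_2\le r\|x_t\|_2+\|w_t\|_2$ gives $\|\phi(x_t)\|_{\rm rms}\le\kappa\lambda/(1-r)$ unconditionally. With $M=3\kappa/((1-r)\sqrt\delta)$, Markov's inequality yields $\operatorname{tr}G\le M^2\lambda^2T$, except with probability $\delta/9$.

Take a $1/(20M)$-net of the unit sphere with at most $(41M)^m\le e^{2\ell}$ points. A union bound over the net costs at most $\delta/8$. Since $32^{-1/2}-1/20\ge1/8$, we obtain
$$G\succeq G_0:=\frac{\lambda^2T}{64}I.$$

Let $s_i=\sum_{t<T}\phi(x_t)w_t^{(i)}$. Each $w_t^{(i)}$ is conditionally centered and sub-Gaussian, with variance proxy $\varsigma^2=\mathcal O(\sigma^2)$. For such variables, predictable regressors, and a deterministic $G_0\succ0$, Theorem 1 of [12] states that, with probability at least $1-\delta'$,
$$s_i^T(G+G_0)^{-1}s_i\le2\varsigma^2\log\frac{\det(G+G_0)^{1/2}}{\delta'\det(G_0)^{1/2}}.$$
Take $\delta'=\delta/(4n)$. Since $\det(G+G_0)/\det G_0\le(1+64M^2)^m$, the right-hand side is $\mathcal O(\sigma^2\ell)$. Finally,
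$$\|\hat a_i-\bar a_i\|_2^2=\|G^{-1}s_i\|_2^2\le\frac{128}{\lambda^2T}\,s_i^T(G+G_0)^{-1}s_i.$$
The failure probabilities sum to at most $\delta/9+\delta/8+\delta/4<\delta/2$. ∎

***Proof of Theorem 3:*** Lemma 5 settles Scenario 2. In Scenario 1′, the candidate $\tilde A$ is $\mathcal F_N$-measurable. By Lemma 6, except with probability $2e^{-4\ell}\le\delta/2$, the output is either $\bar A$ or the least-squares estimate. Lemma 7 then gives (4). If the scenario is known, return $\tilde A$ under attack and least-squares under noise. Lemma 6 is then unnecessary. ∎

***Proof of Corollary 1:*** The bound (4) implies $\|\hat A-\bar A\|_2\le C(\kappa/L)\sqrt{\ell/T}$. Theorem 3 therefore gives both upper bounds. Theorem 2 gives $T^*\ge\frac12(\sqrt p\,\kappa/40)^\gamma$ for large $\kappa$.

For the remaining bound, take $n=m=L=\sigma=1$, $\lambda=1/\kappa$, $\phi(x)=x$, and $x_0=0$. Let $w_t$ be i.i.d., equal to $\pm1$ with probability $1/(2\kappa^2)$ each and to zero otherwise. Both $\bar A=r$ and $\bar A=-r$ give admissible instances of Scenario 1′. Under either one, the trajectory is identically zero with probability at least $1-T/\kappa^2$. Hence $T^*\ge T^\circ\ge\kappa^2/2$.

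Finally, $\gamma\le2$ is equivalent to $r^2\le1-p$. ∎

## IX. Conclusion

No change of estimator extends the guarantees of [1] to all asymmetric noise and nonlinear bases. With time-varying noise, consistency in both regimes is impossible for every basis that satisfies the standing assumptions and has more functions than states. With i.i.d. noise, the worst-case trajectory length has exponent $\max\{2,\log(1-p)/\log r\}$ in the condition number. Two questions remain open: which bases with $m\le n$ admit a consistent estimator, and whether Theorem 1 extends to a generic nonzero matrix on the noise side.

## References

[1] J. Kim and J. Lavaei, "Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes," arXiv:2603.27586, 2026.

[2] J. Kim and J. Lavaei, "System identification under noise and attack regimes: Agnostic and composite robustness," arXiv:2602.07288, 2026.

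[3] J. Kim and J. Lavaei, "Prevailing against adversarial noncentral disturbances: Exact recovery of linear systems with the $l_1$-norm estimator," arXiv:2410.03218, 2024.

[4] M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, "Learning without mixing: Towards a sharp analysis of linear system identification," in *Conference on Learning Theory*, 2018.

[5] S. L. Brunton, J. L. Proctor, and J. N. Kutz, "Discovering governing equations from data by sparse identification of nonlinear dynamical systems," *Proc. Natl. Acad. Sci.*, vol. 113, 2016.

[6] R. J. Carroll and A. H. Welsh, "A note on asymmetry and robustness in linear regression," *The American Statistician*, vol. 42, 1988.

[7] M. Baldauf and J. M. C. Santos Silva, "On the use of robust regression in econometrics," *Economics Letters*, vol. 114, 2012.

[8] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, 1973.

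[9] R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, vol. 27, 1956.

[10] J. Kim, Y. Fang, and J. Lavaei, "On the sharp input-output analysis of nonlinear systems under adversarial attacks," in *International Conference on Machine Learning*, 2026, arXiv:2505.11688.

[11] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Conference on Learning Theory*, 2009.

[12] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Advances in Neural Information Processing Systems*, 2011.
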